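# An Analysis of Dropout for Sparse Deep Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

For a factorization with two dense factors, dropout at a rate that grows with the size induces the squared nuclear norm. This regularizer cannot distinguish the identity from the Fourier transform. We study the dropout criterion when the entire architecture is free and size means the number of weights. At any fixed dropout rate, we prove that fitting the $n$-point Fourier or Hadamard transform with relative loss $\varepsilon\le1/2$ takes $\Theta(n\log^2 n/\varepsilon)$ weights, for $n$ a power of two. The lower bound holds for linear networks of any depth and width, with no restriction on the values of the weights. It follows from a description of the induced regularizer for all matrices. The regularizer is the square of a norm. Up to a factor of two, this norm has an explicit dual form and is attained at depth three. Up to constants, it lies between the sum of the row and column norms and that sum times the logarithm of the rank, and incoherent matrices attain the upper bound. With the size-adaptive rate and a Fourier target, the fast Fourier transform is optimal among all linear networks up to an absolute constant.

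## 1 Introduction

Dropout [2] trains a network while switching off random parts of it. Each unit, or each weight in the variant known as DropConnect [3], is kept with probability $\theta$ and rescaled by $1/\theta$. The objective is the loss averaged over these masks. A central aim of the theory is to identify the kind of model complexity that this objective penalizes.

Cavazza et al. [1] posed the question for a factorization $X\approx UV^\top$ whose size $d$ is itself a variable. They showed that the penalty is $\lambda\Omega$, where $\lambda=(1-\theta)/\theta$ and $\Omega=\sum_{k=1}^d\|u_k\|^2\|v_k\|^2$. Duplicating the columns doubles $d$ and halves $\Omega$, so they let $\lambda$ grow linearly with $d$, which makes $d\,\Omega$ the effective penalty. Its least value over the factorizations of a matrix $Y$ is the squared nuclear norm $\|Y\|_\star^2$ [1, 4].

In this analysis and its extension to deep linear networks [5], layers are dense and size means width. The induced regularizer then depends only on singular values, because rotations can be absorbed into the outer factors. However, a deep factorization can be small in another sense. The fast Fourier transform (FFT) represents a dense matrix of full rank with only $2n\log_2n$ parameters.

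The goal of this work is to determine what dropout penalizes, and what size it forces, when size counts parameters and the minimization runs over all architectures.

**Paper contributions.** We show that the product $d\,\Omega$ still governs the problem, and that it now measures a computational cost.

1. We prove that the Fourier and Hadamard matrices require $\Theta(n\log^2n/\varepsilon)$ weights for relative dropout loss $\varepsilon\le 1/2$. This holds for weight dropout in arbitrary linear networks and for unit dropout in layered ones (Theorem 3). Without dropout, $O(n(\log n)^{1/2+\delta})$ weights suffice for the Hadamard matrix, for every $\delta>0$ [17].

2. We characterize the induced norm of every matrix by duality, up to a factor of two. Depth three matches all greater depths up to the same factor (Theorem 1), while depth two can be polynomially worse.

3. We compute the norm up to constants for incoherent matrices. It is the sum of the row and column norms times the logarithm of the rank, and this expression is an upper bound for every matrix (Theorem 2).

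4. We show that, for a Fourier target, the rescaled FFT solves the adaptive problem over all architectures to within an absolute constant factor (Corollary 1).

**Paper outline.** Section 2 reviews earlier work. Section 3 introduces the model, and Sections 4 and 5 analyze the induced norm. Section 6 treats fast transforms and Section 7 concludes. Proofs not given in the text are in the Supplementary Material.

## 2 Related Work

Mianjy et al. [4] showed that the convex envelope found in [1] is attained. Mianjy and Arora [5] expanded the dropout penalty of dense deep linear networks and proved that the convex envelope of the induced regularizer is again a squared nuclear norm. Pal et al. [6] treated structured masks, and Arora et al. [7] derived generalization bounds. Liu [8] studied dropout on a fixed number of products in bilinear algorithms, with the linear operations kept exact. An analogue of $\Omega$ appears much earlier as the roundoff noise gain of a digital filter [9]. Sparse deep factorizations have been used to learn fast transforms [10, 11].

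The classical $n\log n$ lower bounds for the Fourier transform restrict the circuit. Morgenstern [13] assumes bounded coefficients. Ailon [14, 15] assumes well conditioned partial products, with gates acting on two registers. Some restriction is necessary: the exact transform can be computed in $o(n\log n)$ operations [16], and the Hadamard matrix has the small layered circuits mentioned above [17].

Ailon's work is the closest to our lower bound. He introduced an entropy potential and bounded its change at a gate by a product of forward and backward norms. His circuits are exact, and extra memory is allowed under a bound on its final contents. Dropout favors networks that are redundant and biased. We therefore need an inequality that charges individual weights in an arbitrary graph and applies to every computed matrix.

The elementary estimate behind our entropy bound is a truncated form of an inequality of Kalton and Peck [20]. The logarithm in Theorem 2 parallels the logarithmic estimates for twisted Hilbert spaces in [20, 21]. Our constructions in Section 6 follow the multiplexing idea of von Neumann [18] and Pippenger [19]. For noisy Boolean circuits, that idea gives reliability with logarithmic overhead in size. Theorem 3 and [17] show that linear networks under dropout can require overhead $(\log n)^{3/2-\delta}$.

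## 3 Dropout Criterion and Sparse Factorization

Throughout, $0<\theta<1$ and $\lambda=(1-\theta)/\theta$. Vector norms are Euclidean, $e_i$ are the standard basis vectors, and $\log$ is the natural logarithm. Scalars are real unless stated otherwise.

A *network* is a finite directed acyclic graph, with parallel edges allowed. It has $n$ input nodes with no incoming edges and $m$ other nodes, the outputs, with no outgoing edges. The remaining nodes are hidden. Its *size* is the number $d$ of edges, and its *depth* is the largest length of a path from an input to an output.

Edge $k$ goes from node $k^-$ to node $k^+$ and has weight $w_k$. The weight of a path is the product of its edge weights. The network computes the $m\times n$ matrix $Y$ whose entry $Y_{ij}$ is the total weight of the paths from input $j$ to output $i$. A product $W_L\cdots W_1$ with $L\ge2$ is a *layered* network, whose edges are the nonzero entries of the factors.

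Each node $a$ has a forward vector $q_a\in\mathbb R^n$, which collects the path weights from the inputs to $a$. It also has a backward vector $p_a\in\mathbb R^m$, which collects the path weights from $a$ to the outputs. They satisfy

$$
q_a=\sum_{k^+=a}w_kq_{k^-}\quad(a\text{ not an input}),\qquad
p_a=\sum_{k^-=a}w_kp_{k^+}\quad(a\text{ not an output}).\tag{1}
$$

The pair $(p_a,q_a)$ equals $(Ye_j,e_j)$ at input $j$ and $(e_i,Y^\top e_i)$ at output $i$.

Put $u_k=w_kp_{k^+}$ and $v_k=q_{k^-}$, so that $u_kv_k^\top$ is the contribution of the paths through edge $k$. Define

$$
\Omega=\sum_{k=1}^d\|u_k\|^2\|v_k\|^2,\qquad \Gamma=\sum_{k=1}^d\|u_k\|\,\|v_k\|.
$$

*Weight dropout* multiplies each weight by $r_k/\theta$, where the $r_k\sim\mathrm{Ber}(\theta)$ are independent. *Unit dropout* does the same to each hidden node of a layered network. In both cases $Y_r$ denotes the masked matrix, and the *dropout criterion* for a target $X$ is $\mathbb E_r\|X-Y_r\|_F^2$. We set

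$$
\kappa=\lambda\ \text{ for weight dropout},\qquad \kappa=\min\{\lambda/2,\lambda^2\}\ \text{ for unit dropout}.
$$

**Proposition 1.** *For a set $S$ of edges (of hidden nodes, for unit dropout), let $Y_S$ be the contribution of the paths that contain all of $S$. Then*

$$
\mathbb E_r\|X-Y_r\|_F^2=\|X-Y\|_F^2+\sum_{S\ne\emptyset}\lambda^{|S|}\|Y_S\|_F^2,\tag{2}
$$

*and the last sum is at least $\kappa\Omega\ge\kappa\Gamma^2/d$.*

*Proof.* Write $r_k/\theta=1+\xi_k$. Expanding along every path gives $Y_r=\sum_SY_S\prod_{k\in S}\xi_k$. The products are orthogonal random variables with second moments $\lambda^{|S|}$, which proves (2).

For weight dropout, the singletons contribute $\lambda\Omega$. For unit dropout, an edge $k$ between two hidden nodes is the only path between them. Hence $Y_{\{k^-,k^+\}}=u_kv_k^\top$, and this term has coefficient $\lambda^2$. A node $a$ in the first hidden layer satisfies

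$$
\|Y_{\{a\}}\|_F^2=\|p_a\|^2\sum_{k^+=a}|w_k|^2=\sum_{k^+=a}\|u_k\|^2\|v_k\|^2 .
$$

The same holds for the outgoing edges of the last hidden layer. Each singleton is used at most twice, which gives the bound $\kappa\Omega$. Finally, $\Gamma^2\le d\,\Omega$ by Cauchy–Schwarz. ∎

**Remark 1.** We use only the independence, mean and variance of the masks. All results therefore hold for any independent real multiplicative noise with mean one and variance $\lambda$.

## 4 Sparse Factorization with Adaptive Dropout Rate

The adaptive rate of [1] sets $\lambda=d\bar\lambda$ for a constant $\bar\lambda>0$. Under weight dropout, the singleton terms in (2) then sum to $\bar\lambda\,d\,\Omega$. In analogy with the quasi-norm of [1], we define

$$
\|Y\|_\blacktriangle=\inf\sqrt{d\,\Omega},
$$

where the infimum is over all networks that compute $Y$. We also write

$$
\|Y\|_{\rm col}=\sum_j\|Ye_j\|,\qquad \|Y\|_{\rm row}=\|Y^\top\|_{\rm col},\qquad \|Y\|_{\rm rc}=\|Y\|_{\rm row}+\|Y\|_{\rm col}.
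$$

Although its definition omits the higher terms of (2), $\|\cdot\|_\blacktriangle$ gives the exact asymptotics of the full criterion. Let $\mathcal E_d(X)$ be the infimum of the weight dropout criterion over networks of size at most $d$, at a fixed $\theta$.

**Proposition 2.** *The function $\|\cdot\|_\blacktriangle$ is a norm, invariant under transposition. It equals the infimum of $\Gamma$ over the networks computing $Y$, and it is at least $\|Y\|_{\rm col}$. For every $X$,*

$$
\lim_{d\to\infty}d\,\mathcal E_d(X)=\lambda\|X\|_\blacktriangle^2 .
$$

A lower bound on this norm must apply to all graphs at once. We call a function $\phi$ on $\mathbb R^m\times\mathbb R^n$ a *split kernel* if

$$
\phi(p,q)=p^\top B(q)-A(p)^\top q\qquad\text{and}\qquad|\phi(p,q)|\le\|p\|\,\|q\|
$$

for all $p,q$, where $A:\mathbb R^m\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^m$ are arbitrary maps. Each of the two terms is linear in one argument. The terms may be large, provided that their difference is small.

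By (1), every network satisfies

$$
\sum_kw_k\phi(p_{k^+},q_{k^-})=\sum_{a\text{ not an output}}p_a^\top B(q_a)-\sum_{a\text{ not an input}}A(p_a)^\top q_a .
$$

On the right, a hidden node contributes $\phi(p_a,q_a)$. The inputs and outputs together contribute $\sum_{ij}Y_{ij}\phi(e_i,e_j)$. Therefore

$$
\sum_{ij}Y_{ij}\phi(e_i,e_j)=\sum_kw_k\phi(p_{k^+},q_{k^-})-\sum_{a\text{ hidden}}\phi(p_a,q_a).\tag{3}
$$

For a hidden node, (1) gives $\|p_a\|\|q_a\|\le\sum_{k^+=a}\|u_k\|\|v_k\|$. Each sum on the right of (3) is thus at most $\Gamma$ in modulus, and

$$
\Big|\sum_{ij}Y_{ij}\phi(e_i,e_j)\Big|\le2\Gamma.\tag{4}
$$

This method of proving lower bounds loses at most a factor of two.

**Theorem 1.** *Let $\nu(Y)$ be the supremum of $\sum_{ij}Y_{ij}\phi(e_i,e_j)$ over split kernels. Let $\Gamma_3(Y)$ be the infimum of $\Gamma$ over networks of depth at most three that compute $Y$. Then*

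$$
\|Y\|_\blacktriangle\le\Gamma_3(Y)\le\nu(Y)\le2\|Y\|_\blacktriangle .
$$

Restricting the supremum to bilinear kernels gives exactly the nuclear norm. The additional cost of a sparse architecture is detected by nonlinear maps $A$ and $B$.

## 5 Connections with Entropy and Rank

Our main example of a split kernel compares how spread out the forward and backward vectors are. It yields the following inequality.

**Proposition 3.** *Let $s\ge1$. Let $Q$ be an $m\times n$ matrix in which every submatrix formed by at most $2s$ columns has spectral norm at most one. Every network computing $Y$ satisfies*

$$
\Gamma\ge\frac14\Big|\sum_{ij}Y_{ij}Q_{ij}\log\min\{s,|Q_{ij}|^{-2}\}\Big|.\tag{5}
$$

*This also holds for complex matrices and weights.*

For orthogonal $Y$, taking $Q=Y$ and $s$ large gives $\|Y\|_\blacktriangle\ge\frac14\sum_{ij}Y_{ij}^2\log Y_{ij}^{-2}$. This sum is the matrix entropy used by Ailon [14]. In general, the sum in (5) is linear in $Y$, which will let us treat approximate factorizations.

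For a matrix $Y$ with no zero column, let $\hat Y$ be obtained by normalizing its columns. The *coherence* $\mu(Y)$ is the largest modulus of an entry of $\hat Y$ or of an inner product between two distinct columns of $\hat Y$.

**Theorem 2.** *Every matrix $Y$ of rank $\rho\ge1$ satisfies*

$$
\tfrac12\|Y\|_{\rm rc}\le\|Y\|_\blacktriangle\le\big(6\lceil\log_2\rho\rceil+9\big)\|Y\|_{\rm rc}.
$$

*If $Y$ has no zero row or column and $\mu=\max\{\mu(Y),\mu(Y^\top)\}$, then also*

$$
\|Y\|_\blacktriangle\ge\tfrac1{16}\log(1/\mu)\,\|Y\|_{\rm rc}.
$$

*In particular, if $\mu\le\rho^{-\alpha}$ for some $\alpha>0$, then $\|Y\|_\blacktriangle\asymp\log(2\rho)\,\|Y\|_{\rm rc}$, with constants depending only on $\alpha$.*

Thus, when size counts parameters, the induced norm is a group sparsity penalty up to a factor that is at most logarithmic in the rank. The identity has norm $n$. An orthogonal matrix with entries bounded by $n^{-\alpha}$ has norm of order $n\log n$. Both have nuclear norm $n$.

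The upper bound does not require a fast algorithm for $Y$. By Proposition 2, as $d\to\infty$ every orthogonal matrix can be fitted as well as a Hadamard matrix of the same order, up to a constant factor. The networks used in the proof are very large, so this comparison concerns the limit only.

**Remark 2.** Depth three cannot be replaced by depth two in Theorem 1. Let $H$ be orthogonal with entries $\pm n^{-1/2}$. A network of depth two writes $H=C+\sum_ap_aq_a^\top$, where $C$ collects the direct edges, and it has

$$
\Gamma\ge\sum_{ij}|C_{ij}|+\sum_a\big(\|p_a\|\|q_a\|_1+\|p_a\|_1\|q_a\|\big).
$$

Now $|p^\top Hq|$ is at most both $\|p\|\|q\|$ and $n^{-1/2}\|p\|_1\|q\|_1$. Taking the geometric mean, it is at most $n^{-1/4}(\|p\|\|q\|_1+\|p\|_1\|q\|)$. Pairing the decomposition with $H$ gives $\Gamma\ge n^{5/4}$, whereas $\Gamma_3(H)=O(n\log n)$.

## 6 The Size of Fast Transforms under Dropout

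We now return to the full criterion at finite size. Complex weights are allowed for complex targets, and the proof of Proposition 1 is unchanged. Let $d_\varepsilon(X)$ be the least size of a network whose dropout criterion is at most $\varepsilon\|X\|_F^2$.

For $n=2^L$, the normalized Fourier and Walsh–Hadamard matrices have entries of modulus $n^{-1/2}$. The FFT [12] writes each of them as a product of $L$ unitary factors with two nonzero entries per row. The factors are real in the Hadamard case.

**Theorem 3.** *Let $X$ be an $n\times n$ orthogonal or unitary matrix, let $\mu=\max_{ij}|X_{ij}|$, and let $0<\varepsilon\le1/2$.*

*(a) For weight dropout and for unit dropout,*

$$
d_\varepsilon(X)\ge\frac\kappa4\cdot\frac{1-\varepsilon}{\varepsilon}\cdot n\log^2(1/\mu).
$$

*(b) Suppose that $X$ is a product of $L$ orthogonal or unitary factors with at most two nonzero entries per row. With $D=\lceil4\lambda\rceil+1$,*

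$$
d_\varepsilon(X)\le
\begin{cases}
2nL\,\lceil\lambda L/\varepsilon\rceil&\text{for weight dropout},\\[2pt]
2n(1+LD)\,\lceil2\lambda(L+1)/\varepsilon\rceil&\text{for unit dropout}.
\end{cases}
$$

*Consequently, for the Fourier and Hadamard matrices of order $n=2^L\ge2$, and for both kinds of dropout,*

$$
d_\varepsilon(X)\asymp\frac{n\log^2n}{\varepsilon},
$$

*with constants depending only on $\theta$.*

For weight dropout the dependence on the rate is tight as well. Whenever $\lambda L\ge\varepsilon$, we have $d_\varepsilon(X)\asymp\lambda n\log^2n/\varepsilon$ with absolute constants.

For any network that computes one of these transforms exactly, (5) gives

$$
d\,\Omega\ge\tfrac1{16}n^2\log^2n .
$$

The FFT has $d=2nL$ and $\Omega=nL$. A network that is smaller than the FFT by some factor must therefore have a penalty that is larger by the same factor, up to a constant. This applies in particular to the circuits of [17]. Under the adaptive rate, the saving in size and the increase in penalty cancel.

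**Corollary 1.** *Let $X$ be the Fourier or Hadamard matrix of order $n=2^L\ge2$. Apply weight dropout with $\lambda=d\bar\lambda$, for any $\bar\lambda>0$, and put $b=\bar\lambda n\log^2n/16$. Every network has criterion at least $nb/(1+b)$. The FFT, with its last layer rescaled, has criterion at most $68\,nb/(1+b)$.*

## 7 Conclusions

We have extended the variable-size analysis of dropout from two dense factors to all linear architectures. The penalty $d\,\Omega$ induces a norm that has a dual description, is nearly attained at depth three, and carries a factor logarithmic in the rank on incoherent matrices. The same analysis determines the size of the Fourier and Hadamard transforms under dropout up to constant factors.

The results concern linear networks in which every weight, or every hidden unit, is subject to dropout. They describe the optimal value of the criterion and do not show that training reaches it. Sharp constants and nonlinear networks are left open.

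## Supplementary Material

### Proofs from Section 4: Sparse Factorization with Adaptive Dropout Rate

**Proof of Proposition 2.**

*The formula with $\Gamma$.* We already know that $d\,\Omega\ge\Gamma^2$. Conversely, fix a network of size $d_0\ge1$ and put $\gamma_k=\|u_k\|\|v_k\|$. For $t,\eta>0$, replace edge $k$ by $N_k=\lceil t(\gamma_k+\eta)\rceil$ parallel edges of weight $w_k/N_k$. All forward and backward vectors are unchanged. The new size and penalty satisfy

$$
d'\le d_0+t(\Gamma+\eta d_0),\qquad \Omega'=\sum_k\gamma_k^2/N_k\le\Gamma/t.\tag{6}
$$

Letting $t\to\infty$ and then $\eta\to0$ proves $\|Y\|_\blacktriangle=\inf\Gamma$.

*The norm properties.* Multiplying the edges that enter the outputs by $\alpha$ multiplies $Y$ and every $u_kv_k^\top$ by $\alpha$. This gives homogeneity. If two networks are placed side by side with their inputs and outputs identified, their matrices add and so do their values of $\Gamma$. This gives the triangle inequality. Reversing all edges transposes $Y$ and preserves $\Gamma$.

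The edges leaving input $j$ have $v_k=e_j$, and their vectors $u_k$ sum to $Ye_j$. Hence $\Gamma\ge\|Y\|_{\rm col}$, which also gives definiteness.

*The limit.* By Proposition 1,

$$
\mathcal E_d(X)\ge\min_Y\big\{\|X-Y\|_F^2+\lambda\|Y\|_\blacktriangle^2/d\big\}.
$$

Comparison with $Y=X$ shows that the minimizers $Y_d$ converge to $X$. Hence $d\,\mathcal E_d(X)\ge\lambda\|Y_d\|_\blacktriangle^2\to\lambda\|X\|_\blacktriangle^2$.

For the reverse bound, apply the duplication above to a network computing $X$. Each bundle acts as a single edge with a multiplier of mean one and variance $\lambda/N_k$. The expansion in Proposition 1 shows that the criterion equals

$$
\sum_{S\ne\emptyset}\|Y_S\|_F^2\prod_{k\in S}\frac{\lambda}{N_k}\le\frac{\lambda\Gamma}{t}+O(t^{-2}),
$$

where $S$ ranges over sets of original edges and the implied constant does not depend on $t$. Take $t=(d-d_0)/(\Gamma+\eta d_0)$, so that $d'\le d$ by (6). Then $\limsup_d d\,\mathcal E_d(X)\le\lambda\Gamma(\Gamma+\eta d_0)$. Let $\eta\to0$ and minimize over the original network. ∎

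**Proof of Theorem 1.** The first inequality follows from Proposition 2, and the last from Proposition 2 and (4). We prove $\Gamma_3(Y)\le\nu(Y)$.

*Duality.* Let $\mathcal F$ be the space of finitely supported real functions $c(p,q)$ on pairs of unit vectors, with the $\ell_1$ norm. Define a linear map $\partial$ that sends $c$ to the pair of finitely supported vector-valued functions

$$
q\mapsto\sum_pc(p,q)\,p,\qquad p\mapsto\sum_qc(p,q)\,q.
$$

Let $c_Y$ equal $Y_{ij}$ at $(e_i,e_j)$ and zero elsewhere, and let $\delta$ be its distance to $\ker\partial$.

By the Hahn–Banach theorem, some functional of norm at most one on $\mathcal F$ vanishes on $\ker\partial$ and takes the value $\delta$ at $c_Y$. Let $\phi(p,q)$ be its value on the indicator of $(p,q)$, so that $|\phi|\le1$. The functional factors through $\partial$. Extending the factor linearly to the whole target space of $\partial$ shows that $\phi(p,q)=p^\top B(q)-A(p)^\top q$ for some maps $A,B$ on the unit spheres.

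Extend $A$ and $B$ by positive homogeneity. Then $\phi$ is a split kernel, so $\delta\le\nu(Y)$. Hence, for any $\eta>0$, there is $c\in\mathcal F$ with

$$
\partial c=\partial c_Y,\qquad\|c\|_1\le\nu(Y)+\eta.
$$

*The network.* Create a node for each vector $q$ occurring in the support of $c$. If $q=e_j$, this node is input $j$. Otherwise it is hidden and receives an edge of weight $e_j^\top q$ from each input $j$. In both cases its forward vector is $q$.

Separately, create a node for each $p$ occurring in the support. If $p=e_i$, this node is output $i$. Otherwise it is hidden and sends an edge of weight $e_i^\top p$ to each output $i$. In both cases its backward vector is $p$.

Finally, join node $q$ to node $p$ with weight $c(p,q)$. The depth is at most three.

Since $\partial c=\partial c_Y$, each hidden node $q$ has backward vector $\sum_pc(p,q)p=0$. Likewise, each hidden node $p$ has forward vector $\sum_qc(p,q)q=0$. The forward vector of output $i$ is therefore $\sum_qc(e_i,q)q=Y^\top e_i$, so the network computes $Y$.

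Edges entering a hidden node $q$ have $u_k=0$, and edges leaving a hidden node $p$ have $v_k=0$. The remaining edges contribute $\|c\|_1$ to $\Gamma$. Thus $\Gamma_3(Y)\le\nu(Y)+\eta$. ∎

### Proofs from Section 5: Connections with Entropy and Rank

**Proof of Proposition 3.** Let $\ell(x)=\log\max\{1,\sqrt s\,|x|\}$. For nonzero $p$ and $q$, put $z=Q^\top p$ and define

$$
\phi(p,q)=\sum_jz_jq_j\Big[\ell\Big(\frac{q_j}{\|q\|}\Big)-\ell\Big(\frac{z_j}{\|p\|}\Big)\Big].
$$

Here subscripts denote coordinates. The part containing the first $\ell$ is linear in $p$, and the other part is linear in $q$. So $\phi$ has the form required of a split kernel, with $A(0)=0$ and $B(0)=0$.

To bound $\phi$, we may assume $\|p\|=\|q\|=1$. Only the indices in

$$
J=\{j:|q_j|>s^{-1/2}\ \text{ or }\ |z_j|>s^{-1/2}\}
$$

contribute. Fewer than $s$ indices satisfy the first condition. The same is true of the second, since any $\lceil s\rceil\le2s$ coordinates of $z$ have norm at most one. Thus $|J|\le2s$, and so $\sum_{j\in J}|z_j|^2\le1$.

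For $x,y>0$, the inequality $|t|\le\cosh t$ gives

$$
xy\,|\ell(x)-\ell(y)|\le xy\,|\log(x/y)|\le\tfrac12(x^2+y^2).
$$

Summing over $J$ yields $|\phi(p,q)|\le1$, so $\phi$ is a split kernel. Moreover,

$$
\phi(e_i,e_j)=Q_{ij}\big[\tfrac12\log s-\ell(Q_{ij})\big]=\tfrac12Q_{ij}\log\min\{s,|Q_{ij}|^{-2}\}.
$$

Now (5) follows from (4). Over $\mathbb C$, this argument and the derivation of (4) hold as written, with all transposes left unconjugated. ∎

The upper bound in Theorem 2 rests on the following lemma.

**Lemma 1.** *If $Y$ has at most $2^h$ rows and at most $2^h$ columns, then $\|Y\|_\blacktriangle\le(2h+3)\|Y\|_{\rm rc}$.*

*Proof.* Deleting inputs or outputs does not increase $\Gamma$. We may therefore pad $Y$ with zeros and assume $m=n=2^h$. Repeated halving of $\{1,\dots,n\}$ produces $h+1$ partitions, whose parts we call dyadic blocks.

*Step 1: a network from a random pair.* We claim that any square integrable random vectors $y,x\in\mathbb R^n$ satisfy

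$$
\|\mathbb E\,yx^\top\|_\blacktriangle\le\|y\|_{L^2}\|x\|_{L^2}+\sqrt2\sum_J\Big(\|x_J\|_{L^2}\big\|\mathbb E[y\mid x_J]\big\|_{L^2}+\|y_J\|_{L^2}\big\|\mathbb E[x\mid y_J]\big\|_{L^2}\Big),\tag{7}
$$

where $J$ ranges over the dyadic blocks.

Suppose first that $(y,x)$ takes finitely many values. Create a node $(J,z)$ for each block $J$ and each value $z$ of $x_J$. If $J=\{j\}$, this node receives an edge of weight $z$ from input $j$. If $J$ has halves $J'$ and $J''$, it receives edges of weight one from $(J',z_{J'})$ and $(J'',z_{J''})$. Its forward vector is $z$, padded with zeros.

Build the reversed structure on the output side, using $y$. For each value $(z',z)$ of $(y,x)$, join the node of the full vector $z$ to the node of the full vector $z'$ with weight $\mathbb P(y=z',x=z)$.

Every path from an input to an output uses exactly one of these middle edges, so the network computes $\mathbb E\,yx^\top$. The middle edges contribute $\mathbb E\|y\|\|x\|$ to $\Gamma$.

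By induction from the largest block downwards, the backward vector of $(J,z)$ is $\mathbb E[y\,\mathbf 1_{x_J=z}]$. The edges entering this node contribute at most $\sqrt2\,\|z\|\,\|\mathbb E[y\,\mathbf 1_{x_J=z}]\|$. Summing over $z$ and applying Cauchy–Schwarz gives the first term of the sum in (7). The output side gives the second.

For a general pair, round each coordinate to a finite grid, so that the rounded vectors $(y',x')$ tend to $(y,x)$ in $L^2$. Since $x'_J$ is a function of $x_J$,

$$
\|\mathbb E[y'\mid x'_J]\|_{L^2}\le\|\mathbb E[y\mid x_J]\|_{L^2}+\|y-y'\|_{L^2},
$$

and likewise with $x$ and $y$ exchanged. Continuity of the norm now gives (7).

*Step 2: choice of the pair.* Let $Y=P\Sigma R^\top$ be a singular value decomposition. Let $\Delta$ be the diagonal matrix of column norms $c_j=\|Ye_j\|$, and $\Delta'$ the diagonal matrix of row norms. With independent standard Gaussian vectors $g,g',g''$, set

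$$
x=R\Sigma^{1/2}g+\Delta^{1/2}g',\qquad y=P\Sigma^{1/2}g+\Delta'^{1/2}g''.
$$

Then $\mathbb E\,yx^\top=Y$. The covariance of $x$ is $M+\Delta$, where $M=(Y^\top Y)^{1/2}$. Since $M_{jj}\le\|Me_j\|=c_j$, we have $\|x_J\|_{L^2}^2\le2\sum_{j\in J}c_j$.

Coordinates with $c_j=0$ vanish identically and can be omitted from $J$. Let $Y_J$ consist of the columns of $Y$ indexed by $J$. The formula for Gaussian conditional expectations gives

$$
\|\mathbb E[y\mid x_J]\|_{L^2}^2=\operatorname{tr}\big(Y_J(M_{JJ}+\Delta_{JJ})^{-1}Y_J^\top\big)\le\operatorname{tr}\big(Y_J\Delta_{JJ}^{-1}Y_J^\top\big)=\sum_{j\in J}c_j .
$$

The same estimates hold on the output side, with row norms. Each of the $h+1$ partitions therefore contributes at most $2\|Y\|_{\rm rc}$ to (7). The first term of (7) is at most $2\sqrt{\|Y\|_{\rm row}\|Y\|_{\rm col}}\le\|Y\|_{\rm rc}$. ∎

**Proof of Theorem 2.** The bound $\|Y\|_\blacktriangle\ge\frac12\|Y\|_{\rm rc}$ follows from Proposition 2.

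*Upper bound.* Let $Y=P\Sigma R^\top$ be a thin singular value decomposition. Put $Z=\Sigma R^\top$ and $Z'=P\Sigma$, so that $Y=Z'\Sigma^{-1}Z$.

Given networks for $Z$ and $Z'$, identify output $i$ of the first with input $i$ of the second. Divide the weights leaving this node by $\Sigma_{ii}$. The resulting network computes $Y$. An edge contribution $u_kv_k^\top$ becomes $(Pu_k)v_k^\top$ in the first part and $u_k(Rv_k)^\top$ in the second. Since $P$ and $R$ have orthonormal columns,

$$
\|Y\|_\blacktriangle\le\|Z\|_\blacktriangle+\|Z'\|_\blacktriangle .
$$

The $\rho\times n$ matrix $Z$ has the same column norms as $Y$. Following a standard device from compressed sensing [22], sort its columns by decreasing norm and cut them into blocks $Z_1,Z_2,\dots$ of $\rho$ columns each. The last block may be smaller. For $t\ge2$,

$$
\|Z_t\|_{\rm row}\le\sqrt\rho\,\|Z_t\|_F\le\rho\max_j\|Z_te_j\|\le\|Z_{t-1}\|_{\rm col}.
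$$

Also $\|Z_1\|_{\rm row}\le\|Z\|_{\rm row}=\|Y\|_\star\le\|Y\|_{\rm col}$. Hence $\sum_t\|Z_t\|_{\rm rc}\le3\|Y\|_{\rm col}$.

Apply Lemma 1 to each block with $h=\lceil\log_2\rho\rceil$. The triangle inequality gives $\|Z\|_\blacktriangle\le(6h+9)\|Y\|_{\rm col}$. By transposition, $\|Z'\|_\blacktriangle\le(6h+9)\|Y\|_{\rm row}$.

*Lower bound under incoherence.* Take $s=1/\mu$ and $Q=\hat Y/2$. By Gershgorin's theorem, the Gram matrix of at most $2s$ columns of $\hat Y$ has spectral norm at most $1+2s\mu=3$. Thus Proposition 3 applies.

Every product $Y_{ij}Q_{ij}$ is nonnegative, and these products sum to $\frac12\|Y\|_{\rm col}$. Also $\min\{s,|Q_{ij}|^{-2}\}=1/\mu$ for all $i,j$. Therefore $\|Y\|_\blacktriangle\ge\frac18\log(1/\mu)\|Y\|_{\rm col}$. Averaging this with the same bound for $Y^\top$ completes the proof. ∎

### Proofs from Section 6: The Size of Fast Transforms under Dropout

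**Proof of Theorem 3(a).** Consider a network of size $d\ge1$ computing $Y$, and put $t=\frac1n\operatorname{Re}\sum_{ij}Y_{ij}\overline{X_{ij}}$. By Cauchy–Schwarz, $\|X-Y\|_F^2\ge n(1-t)^2$. Proposition 3 with $Q=\overline X$ and $s=\mu^{-2}$ gives $\Gamma\ge\frac12n|t|\log(1/\mu)$. By Proposition 1,

$$
\mathbb E_r\|X-Y_r\|_F^2\ge n\big[(1-t)^2+bt^2\big]\ge\frac{nb}{1+b},\qquad b=\frac{\kappa\,n\log^2(1/\mu)}{4d}.\tag{8}
$$

If the criterion is at most $\varepsilon n$, then $b\le\varepsilon/(1-\varepsilon)$, which is the claim. ∎

**Proof of Theorem 3(b).** Write $X=B_L\cdots B_1$ for the given factorization.

*Weight dropout.* Replace each edge by $K$ parallel edges that share its weight equally. The size is at most $2nLK$. Each entry of a masked factor $\tilde B_l$ is the corresponding entry of $B_l$ times an independent multiplier of mean one and variance $\lambda/K$. Hence $\mathbb E\,\tilde B_l^*\tilde B_l=(1+\lambda/K)I$.

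By independence of the layers, $\mathbb E Y_r=X$ and $\mathbb E\|Y_r\|_F^2=n\beta$, where $\beta=(1+\lambda/K)^L$. After the last layer is divided by $\beta$, the criterion equals

$$
n(1-1/\beta)\le n\min\{1,\log\beta\}\le n\min\{1,\lambda L/K\}.\tag{9}
$$

Take $K=\lceil\lambda L/\varepsilon\rceil$.

*Unit dropout.* We keep $K=\lceil2\lambda(L+1)/\varepsilon\rceil$ copies of each unit and mix them sparsely. Let $G$ be the transition matrix of the chain on residues modulo $K$ that moves from $i$ to $Di+j$, with $j$ uniform on $\{0,\dots,D-1\}$. It has at most $D$ nonzero entries per row. It is doubly stochastic, because $Di+j$ runs through $0,\dots,DK-1$.

Row $i$ of $G^t$ is the law of $D^ti+j$ modulo $K$, with $j$ uniform on $\{0,\dots,D^t-1\}$. All rows therefore have the same squared norm $g_t$. It is at most the largest entry, so $g_t\le D^{-t}+1/K$. By the choice of $D$ and $K$,

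$$
\lambda\sum_{t=1}^Lg_t\le\frac{\lambda}{D-1}+\frac{\lambda L}{K}\le\frac12.\tag{10}
$$

Let $\mathbf 1\in\mathbb R^K$ be the vector of ones, and use the factors

$$
W_0=I\otimes\mathbf 1,\qquad W_l=B_l\otimes G\quad(1\le l\le L),\qquad W_{L+1}=I\otimes\mathbf 1^\top/K.
$$

Their product is $X$, and they have at most $2nK(1+LD)$ nonzero entries.

For $0\le l\le L$, let $F_l$ be the random map from the input to the layer produced by $W_l$, before that layer is masked. Masking changes a second moment matrix $S$ into $S+\lambda\operatorname{diag}(S)$. Since $B_l$ is unitary, induction on $l$ gives $\mathbb E F_lF_l^*=I\otimes C_l$, where

$$
C_l=\mathbf 1\mathbf 1^\top+\lambda\sum_{t=1}^lh_{l-t}\,G^t(G^t)^\top
$$

and every diagonal entry of $C_l$ equals $h_l=1+\lambda\sum_{t=1}^lh_{l-t}g_t$. Indeed, $C_0=\mathbf 1\mathbf 1^\top$ and $C_{l+1}=G(C_l+\lambda h_lI)G^\top$.

By (10) and induction, $h_l\le2$ for all $l\le L$. Using $\mathbb EY_r=X$ and $\mathbf 1^\top G=\mathbf 1^\top$, we obtain

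$$
\mathbb E_r\|X-Y_r\|_F^2=\frac n{K^2}\mathbf 1^\top(C_L+\lambda h_LI)\mathbf 1-n=\frac{n\lambda}K\sum_{l=0}^Lh_l\le\frac{2n\lambda(L+1)}K\le\varepsilon n .
$$

This proves (b). The final assertion of the theorem follows by taking $\mu=n^{-1/2}$ and $L=\log_2n$. ∎

**Proof of Corollary 1.** With $\kappa=d\bar\lambda$ and $\mu=n^{-1/2}$, the quantity $b$ in (8) equals $\bar\lambda n\log^2n/16$ at every size. This gives the lower bound.

For the FFT, use (9) with $K=1$ and $\lambda=2nL\bar\lambda$. Then $\lambda L=32b/\log^22\le67b$. The criterion is therefore at most $n\min\{1,67b\}\le68\,nb/(1+b)$. ∎
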